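# The Minimax Rate of PATE under Misspecification: Lower Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Aggregation of Teacher Ensembles (PATE) trains classifiers on disjoint blocks of a private dataset and combines them with the help of unlabeled public data. Liu, Zhu, Chaudhuri and Wang (2021) bound its excess risk by $\tilde O\big((d^{3/2}/n\epsilon)^{\tau/(2-\tau)}\big)$ for VC dimension $d$, using the Bernstein form of the Tsybakov noise condition. We determine how far this bound can be improved. With empirical risk minimizers as teachers, the best rate over all numbers of teachers, private aggregators and students is
$$\tilde\Theta\bigg(\Big(\frac{d^{3/2}}{n\epsilon}\Big)^{\frac{\max\{\tau,1/2\}}{2-\tau}}\bigg).$$
Their bound is therefore optimal exactly when $\tau\ge 1/2$. In the agnostic setting PATE can be made consistent, but excess risk $\alpha$ costs $\tilde\Theta(d^{3/2}/(\epsilon\alpha^4))$ private examples. The lower bound allows improper students and full knowledge of the feature distribution. Its main ingredient is a learning problem on which the teachers split into many equally accurate groups, each too small to be imitated privately.

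## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a trained model can reveal about one training example. PATE (Papernot et al., 2017, 2018) obtains this guarantee from an ordinary learning algorithm. Its variants share the following outline.

> **A general PATE learner**
> 1. Cut the $n$ private examples into $K$ blocks of equal size.
> 2. Compute an empirical risk minimizer, called a teacher, on each block.
> 3. Turn the teachers and the public data into a student classifier, by any procedure that is private with respect to the replacement of one teacher.

Existing analyses implement Step 3 by labeling public points with noisy majority votes. Bassily et al. (2018) treat the realizable case. Liu et al. (2021) sharpen their result, extend it to noise exponents $\tau\in(0,1]$, and show that voting is inconsistent in the agnostic case $\tau=0$.

The exponent $\tau/(2-\tau)$ of Liu et al. is worse than the non-private exponent $1/(2-\tau)$. The loss comes from one inequality, which bounds the student's excess risk by its disagreement with the best hypothesis. One might expect a better analysis or a better aggregator to remove it. We show that none of this loss can be removed when $\tau\ge1/2$, and only part of it when $\tau<1/2$.

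**Table 1.** Excess risk of PATE up to logarithmic factors, with $\Lambda=d^{3/2}/(n\epsilon)$ and enough public data.

| Setting | Liu et al. (2021) | Upper bound, this paper | Lower bound, this paper |
|---|---|---|---|
| $1/2\le\tau\le1$ | $\Lambda^{\tau/(2-\tau)}$ | $\Lambda^{\tau/(2-\tau)}$ | $\Lambda^{\tau/(2-\tau)}$ |
| $0<\tau<1/2$ | $\Lambda^{\tau/(2-\tau)}$ | $\Lambda^{1/(4-2\tau)}$ | $\Lambda^{1/(4-2\tau)}$ |
| Agnostic | inconsistent | $\Lambda^{1/4}$ | $\Lambda^{1/4}$ |

**Summary of results.**

1. We construct a hypothesis class and a feature distribution on which no PATE learner beats Table 1 (Theorem 4). The learner may know both before choosing $K$.
2. We give an aggregator that attains these rates for every $\tau$ and outputs a member of the class (Theorem 13).

**Scope and applicability.** The lower bound concerns exact empirical risk minimizers with uniformly random tie-breaking. It covers hard and soft labels, active queries, semi-supervised students, and aggregators that inspect the teachers' parameters. It does not cover algorithms that use the private data outside Step 2. The upper bound is statistical, and we make no claim about running time.

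## 2 Related Work

### 2.1 Private Learning with Public Data

Outside PATE, $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$ private examples suffice for agnostic learning with public data (Alon et al., 2019). Block et al. (2024) give oracle-efficient learners. Nandi and Bassily (2020) obtain $\tilde O(d/\alpha^2+d^{3/2}/\alpha)$ for constant $\epsilon$ by relabeling the private data with the exponential mechanism before forming an ensemble. Our $\alpha^{-4}$ lower bound shows that some departure from Steps 1 and 2 is necessary for such a rate.

Our aggregator combines known tools. Hamm et al. (2016) use soft labels, and Dwork and Feldman (2018) average teachers to make one agnostic private prediction from $\tilde O(d/(\epsilon\alpha^3))$ examples. To release a whole classifier, we add the projection mechanism of Nikolov et al. (2013) and shrinking clipping balls as in Biswas et al. (2020).

### 2.2 Lower Bounds for Differential Privacy

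We use the fingerprinting method of Bun et al. (2014), in the score form of Cai et al. (2023). Lyu and Talwar (2024) also combine fingerprinting with the divergence theorem.

The closest lower bounds are those of Peter et al. (2024). They pad fingerprinting codes to handle nearly unanimous inputs, and show that agreeing with one of $L$ clusters requires $L$ times as many inputs. Both ideas appear below. Their results concern worst-case input vectors and outputs close to a cluster. Here the inputs must arise as empirical risk minimizers, and the output need only be weakly correlated with the labels. We handle weak correlation through the XOR construction from hardness amplification and a near-orthogonality argument of the kind used for statistical queries (Blum et al., 1994; Diakonikolas et al., 2017).

## 3 Preliminaries

### 3.1 Symbols and Notations

Examples are pairs $(x,y)\in\mathcal X\times\{0,1\}$. Put $\bar y=2y-1$ and $w(x)=\mathbb E[\bar y\mid x]$. We identify a classifier with the set on which it predicts $1$. For a function $\phi$ on $\mathcal X$, its *gain* and its empirical gain on a block are
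$$G(\phi)=\mathbb E[w(x)\phi(x)],\qquad \widehat G(\phi)=\sum_{(x,y)\text{ in the block}}\bar y\,\phi(x).$$
Minimizing classification error is equivalent to maximizing gain. Let $h^*$ be a best member of the class $\mathcal H$. The excess risk of $f$ is $\mathcal E(f)=G(h^*)-G(f)$, and $\mathtt{Dis}(f,h)=\mathbb P(f(x)\ne h(x))$. The symbols $\tilde O$, $\lesssim$ and $\gtrsim$ hide polylogarithmic factors. We make the usual measurability assumptions.

### 3.2 Differential Privacy and PATE

**Definition 1 (Differential privacy).** A randomized map $\mathcal M$ on tuples is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(z)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(z')\in A)+\delta$ for all events $A$ and all $z,z'$ differing in one entry.

**Definition 2 (PATE learner).** A PATE learner consists of a number $K\le n$ and an aggregator. The teachers $\hat h_1,\dots,\hat h_K$ are empirical risk minimizers (ERMs) over $\mathcal H$ on disjoint blocks of $s=\lfloor n/K\rfloor$ i.i.d. examples. The aggregator maps the teachers and $m$ independent unlabeled examples to a classifier $f$, not necessarily in $\mathcal H$. For every public dataset, it must be $(\epsilon,\delta)$-DP as a map on $\mathcal H^K$.

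The Gaussian, sparse-vector and active algorithms studied by Liu et al. all have this form.

### 3.3 The Noise Condition

**Definition 3 (Bernstein condition).** Let $\tau\in[0,1]$ and $\eta\ge1$. A distribution is $(\tau,\eta)$-Bernstein for $\mathcal H$ if $\mathtt{Dis}(h,h^*)\le\eta\,\mathcal E(h)^\tau$ for all $h\in\mathcal H$.

For $\tau=0$ this is no restriction. Tsybakov's condition implies it when the Bayes classifier belongs to $\mathcal H$. Liu et al. present their results in that setting, and point out in a footnote to their Section 4.1 that Definition 3 is all their analysis needs. Our optimality claims refer to Definition 3, which allows the Bayes classifier to lie outside $\mathcal H$.

## 4 Main Results

Section 4.1 states the lower bound and reduces it to three constructions. Section 4.2 analyzes the main one, and Section 4.3 gives the matching algorithm. Write
$$\mathcal R_\tau=\Big(\frac{d^{3/2}}{n\epsilon}\Big)^{\frac{\max\{\tau,1/2\}}{2-\tau}}.$$

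### 4.1 A Lower Bound for Every Aggregator

**Theorem 4 (Lower bound).** *There are absolute constants $C,\eta_0$ with the following property. Let $\tau\in[0,1]$, $\epsilon\in(0,1]$, $n\ge C$, $\delta\le n^{-12}$ and $C\log^2n\le d\le(n\epsilon)^{2/3}$. There are a class $\mathcal H$ of VC dimension at most $d$ and a feature distribution such that, when the teachers break ties uniformly, every PATE learner satisfies*
$$\mathbb E\,\mathcal E(f)\ge(\log n)^{-C}\,\mathcal R_\tau$$
*on some $(\tau,\eta_0)$-Bernstein distribution with that marginal. This holds for every $m$.*

**Remark 5 (Ties).** The class consists of a finite set and finitely many families parametrized by spheres. Give the finite set counting measure and each sphere its uniform measure. Uniform tie-breaking means sampling from this measure restricted to the ERMs.

**Remark 6 (Active learning).** Liu et al. ask whether the sparse vector technique and active learning can be combined for a better tradeoff. For $\tau\ge1/2$, no combination improves their worst-case rate by more than logarithmic factors.

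The learner must divide its data between the size and the number of its teachers. We prepare hard problems for every division.

**Parameters.** Let
$$\lambda=\log n,\qquad \omega=\frac1{14\lambda},\qquad D=\Big\lfloor\frac{d}{C_0\lambda}\Big\rfloor,\qquad c_0=\frac1{400},$$
where $C_0\ge14$ is an absolute constant fixed in Appendix A.4. By taking $C$ large, we may assume that $n$ is large and that each probability of order $\exp(-\Omega(D))$ below is at most $n^{-20}$. We call probabilities at most $n^{-20}$ *negligible*.

For each power of two $S\le n$, define
$$\zeta=\min\Big\{1,\frac{D}{\omega S}\Big\}^{\frac1{2-\tau}},\quad r=\omega\zeta^\tau,\quad \Delta=\omega\zeta,\quad \gamma=c_0\zeta^{1-\tau},\quad \kappa=\frac{n\epsilon}{S\sqrt D}.$$
Here $\Delta$ and $r$ are the scales of a teacher's excess risk and disagreement at block size $S$, and $\kappa$ counts teachers in units of $\sqrt D/\epsilon$. Substitution gives
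$$\zeta\ge1/n,\qquad r\le\Delta^\tau,\qquad r\gamma=c_0\Delta,\qquad Sr\gamma^2\le c_0^2D. \tag{1}$$
When $\zeta<1$, it also gives
$$Sr=D\zeta^{2\tau-2},\qquad S\Delta=\sqrt{SrD},\qquad Sr\ge S\Delta\ge D. \tag{2}$$

**The class.** For each $S$ we build up to three disjoint *components* $\mathsf A_S,\mathsf B_S,\mathsf C_S$ of the domain, of masses at most $\omega$, $4\omega$ and $2\omega$. There are at most $2\lambda$ values of $S$, so the total mass is at most one. The remainder goes to a dummy point. Each component carries a class of subsets that includes $\emptyset$, and $\mathcal H$ is the union of these classes. Appendix A.4 checks its VC dimension.

In each hard distribution one component is *active*, and $w=-1$ outside it. A hypothesis $h$ from another component has $\widehat G(h)\le0$. Its excess risk and its disagreement with $h^*$ both exceed those of $\emptyset$ by the mass of $h$. It therefore suffices to verify the Bernstein condition within the active component, at the cost of adding one to $\eta$. The marginal never changes, so the public data can be treated as part of the aggregator's randomness.

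Fix a learner, and choose $S$ with $S\le s<2S$. Then $K\epsilon\le\kappa\sqrt D$. Let $\mathrm{Risk}$ be the supremum of its expected excess risk over $(\tau,\eta_0)$-Bernstein distributions with our marginal, where $\eta_0=2+6/c_0$.

**Proposition 7 (Small blocks).** *We always have $\mathrm{Risk}\ge c_0\omega\zeta/4$. If $K\epsilon\le1$, then $\mathrm{Risk}\ge c_0\omega/4$.*

**Proposition 8 (Teachers that split into groups).** *If $\zeta<1$, then*
$$\mathrm{Risk}\ge\frac{\omega}{32}\min\Big\{\zeta^\tau,\ \frac1\lambda\Big(\frac{\zeta^{1+\tau}}{\kappa}\Big)^{1/3}\Big\}.$$

**Proposition 9 (Few teachers).** *If $K\epsilon>1$ and $\max\{\zeta^\tau,\kappa\}\le\lambda^{-2}$, then*
$$\mathrm{Risk}\ge\frac\omega6\min\Big\{1,\frac{\zeta^\tau}{\lambda^2\kappa^2}\Big\}.$$

**Proof of Theorem 4.** Put $N=\omega n\epsilon/D^{3/2}\ge1$ and $\alpha=N^{-\max\{\tau,1/2\}/(2-\tau)}$. Since $\alpha\gtrsim\mathcal R_\tau$, it suffices to prove $\mathrm{Risk}\gtrsim\alpha$. Proposition 7 does so if $\zeta=1$ or $K\epsilon\le1$. Assume neither holds. Then $\kappa=N\zeta^{2-\tau}$.

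*Case 1: $\zeta^\tau<\alpha/\lambda^2$.* We have $\zeta^\tau=(\kappa/N)^{\tau/(2-\tau)}$ and $\alpha\le N^{-\tau/(2-\tau)}$. Hence $\kappa^{\tau/(2-\tau)}<\lambda^{-2}$, which implies $\kappa<\lambda^{-2}$. Proposition 9 applies, and $\zeta^\tau/\kappa^2\ge N^{-\tau/(2-\tau)}\ge\alpha$.

*Case 2: $\zeta^\tau\ge\alpha/\lambda^2$.* By Proposition 8, it suffices to have $\zeta^{2\tau-1}/N\gtrsim\alpha^3$.

If $\tau\ge1/2$, then $\zeta\ge\lambda^{-4}N^{-1/(2-\tau)}$ and $1+\tau\le3\tau$, so
$$\zeta^{2\tau-1}/N\ge\lambda^{-4}N^{-\frac{1+\tau}{2-\tau}}\ge\lambda^{-4}\alpha^3.$$

If $\tau<1/2$, then $1/N=\alpha^{4-2\tau}$. For $\zeta\le\alpha$ this gives $\zeta^{2\tau-1}/N\ge\alpha^3$. For $\zeta>\alpha$, use Proposition 7. ∎

Propositions 7 and 9 are proved in Appendix A.

### 4.2 A Problem on Which Accurate Teachers Cannot Be Imitated

Proposition 8 rests on three observations. First, overfitting can hide $h^*$ from every teacher. Second, the remaining good hypotheses can be arranged in $L$ groups, so that a teacher in one group carries no information about the others. Third, an XOR construction prevents the student from combining weak knowledge of many groups.

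In the agnostic case the count is simple. There is room for $\alpha^{-2}$ groups of gain $\alpha$. Imitating one group takes about $\sqrt d/\epsilon$ teachers from that group, and a teacher needs about $d/\alpha^2$ examples. The product is $d^{3/2}/(\epsilon\alpha^4)$.

We begin with overfitting. A *noise region* $\mathcal N$ consists of $D$ atoms of mass $r/D$ each, on which $w=0$.

**Lemma 10 (Gain from fitting noise).** *Let $\zeta<1$ and $S\le s<2S$. Each of the following holds with probability $1-\exp(-\Omega(D))$.*

*(a) $\max_{Z\subseteq\mathcal N}\widehat G(Z)\ge S\Delta/16$.*

*(b) $\widehat G(\phi)<S\Delta/16$, for any fixed $\phi:\mathcal X\to[-1,1]$ that has $G(\phi)\le\Delta/64$ and support of mass at most $2r$.*

The proof is in Appendix A.1.

**The component $\mathsf B_S$.** Assume $\zeta<1$, and set
$$p=\zeta^\tau,\qquad a=\min\Big\{1,\Big(\frac{\zeta^{1-2\tau}}{\kappa\lambda^3}\Big)^{1/3}\Big\},\qquad L=\Big\lceil\frac1{pa^2}\Big\rceil,\qquad q=\lceil4\log_2n\rceil.$$
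Since $p,a\ge1/n$, we have $L\le2n^3$. The component has three parts:

- a noise region $\mathcal N$;
- two atoms $o_+,o_-$, each of mass $r$;
- a *signal region* of mass $\omega$, whose points are $x=(B_j,g_{j1},\dots,g_{jq})_{j\le L}$ with independent $B_j\sim\mathrm{Bernoulli}(p)$ and $g_{jt}\sim N(0,I_D)$.

For $j\le L$ and a unit vector $u\in\mathbb R^D$, define the subset of the signal region
$$h_{j,u}=\Big\{x:\ B_j=1,\ \prod_{t\le q}\langle u,g_{jt}\rangle>0\Big\}.$$
The hypotheses are $\emptyset$, $\{o_+\}$, $\{o_-\}$, and the sets $h_{j,u}\cup Z$ with $Z\subseteq\mathcal N$. We say that $h_{j,u}\cup Z$ belongs to *group* $j$.

Draw independent uniform unit vectors $v=(v_1,\dots,v_L)$ and a uniform sign $b$. On the signal region, let $w$ equal
$$w_v(x)=\frac12\sin\Big(a\sum_{j\le L}B_jY_j\Big),\qquad Y_j=\prod_{t\le q}\tanh\big(2q\langle v_j,g_{jt}\rangle\big).$$
The variables $B_jY_j$ are independent and symmetric. With $\chi=\mathbb E\cos(aB_1Y_1)\ge1-pa^2/2$, we get
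$$\mathbb E[w_v\mid B_j,g_{j1},\dots,g_{jq}]=\tfrac12\chi^{L-1}\sin(aB_jY_j),\qquad \chi^{L-1}\ge\tfrac12.$$
Thus $u=v_j$ maximizes the gain in group $j$. The maximum is
$$\Gamma=\frac r4\,\chi^{L-1}\,\mathbb E\sin(a|Y_1|),$$
which depends on neither $j$ nor $v$. Integrating $1-\tanh z\le2\exp(-2z)$ against the Gaussian density shows that each factor of $|Y_1|$ has mean at least $1-1/(2q)$. Hence $\mathbb E|Y_1|\ge1/2$, and $ra/32\le\Gamma\le r/4$.

Finally, set $w(o_\pm)=\pm b(\Gamma+c_0\Delta)/r$. Then $h^*=\{o_b\}$. Every other hypothesis of the component has excess risk at least $c_0\Delta$ and disagreement with $h^*$ at most $3r$. By (1), the Bernstein condition holds with $\eta=3/c_0$.

Call a teacher *restricted* if it is a uniformly random ERM over the $L$ groups alone. Apply Lemma 10(b) to $\phi=h-h_{1,v_1}$ for $h\in\{\emptyset,\{o_+\},\{o_-\}\}$, and combine it with part (a). Except with negligible probability, some $h_{1,v_1}\cup Z$ strictly beats these three hypotheses, and hence all hypotheses of inactive components. So a teacher can be coupled to equal a restricted teacher except with negligible probability.

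In the next lemma, inner products of functions are taken under the conditional distribution on the signal region.

**Lemma 11 (A correlated classifier yields a short list).** *Every classifier $f$ determines a list of at most $n^4$ tuples with the following property. If $\langle f,w_v\rangle>n^{-2}$, then $|\langle v_j,v'_j\rangle|\ge1/2$ for some listed $v'$ and some $j$.*

**Proof.** Call $v,v'$ *far* if $|\langle v_j,v_j'\rangle|<1/2$ for all $j$.

Given $B=(B_j)_j$, the function $w_v$ is a fixed function of the independent Gaussians $\langle v_j,g_{jt}\rangle$. Let $c_\nu$ be its coefficients in the orthonormal Hermite basis, indexed by $\nu=(\nu_{jt})$. If $|\nu|<q$, then for every $j$ there is a $t(j)$ with $\nu_{j,t(j)}=0$. Negating these $L$ Gaussians negates $w_v$ and preserves the Hermite polynomial, so $c_\nu=0$. Mehler's formula gives
$$\mathbb E[w_vw_{v'}\mid B]=\sum_{|\nu|\ge q}c_\nu^2\prod_{j,t}\langle v_j,v_j'\rangle^{\nu_{jt}}.$$
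For far tuples, therefore, $|\langle w_v,w_{v'}\rangle|\le2^{-q}/4\le n^{-4}/4$.

Suppose $M$ pairwise far tuples all have correlation above $n^{-2}$ with $f$. Cauchy–Schwarz, applied to the sum of their functions, gives $M^2n^{-4}\le M/4+M^2n^{-4}/4$. Hence $M\le n^4$.

Now scan a fixed countable dense sequence of tuples. Keep a tuple if its correlation exceeds $n^{-2}$ and it is far from all those already kept. Both conditions are open, so no tuple with correlation above $n^{-2}$ is far from the entire final list. ∎

**Lemma 12 (No direction can be recovered).** *Fix $j$. If a unit vector $\hat v$ is an $(\epsilon,\delta)$-DP function of $K$ restricted teachers, then $\mathbb P(\langle\hat v,v_j\rangle\ge1/2)\le n^{-10}$.*

**Proof.** Let $J_k$ be the group of teacher $k$. Let $U_k$ be the gradient, along the sphere in the variable $v_j$, of the log-likelihood of block $k$. The likelihood factors that depend on $v$ are $1+\bar y\,w_v(x)$. They lie in $[1/2,3/2]$, and their gradients are bounded uniformly in $v$ by an integrable function. We may therefore differentiate under expectations.

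*Step 1: Only group $j$ carries information about $v_j$.* Rotate the vectors $g_{j1},\dots,g_{jq}$ in every example by one orthogonal matrix $O$. This changes the parameter $v_j$ to $Ov_j$. It rotates the ERMs in group $j$, fixes those in other groups, and preserves the tie-breaking measure.

Consequently the law of $\hat h_k$ restricted to $\{J_k\ne j\}$ does not depend on $v_j$. The same argument for every group shows that the law of $J_k$ does not depend on $v$, so it is uniform by symmetry. Differentiating in $v_j$ and using $\mathbb E[U_k\mid v]=0$, we obtain
$$\mathbb E[U_k\mid v,\hat h_k]=0\ \text{ on }\{J_k\ne j\},\qquad \mathbb E[W_k\mid v]=0\ \text{ for }W_k=U_k\mathbf 1\{J_k=j\}. \tag{3}$$

*Step 2: The remaining score is small.* Condition on $v$, and fix a unit vector $z$. An example contributes to $U_k$ only if it lies in the signal region and has $B_j=1$. Let $n_j\sim\mathrm{Bin}(s,r)$ count these examples.

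Each contribution is a linear combination of the projections of $g_{j1},\dots,g_{jq}$ onto $v_j^\perp$. Its coefficients have magnitude at most $2aq$ and depend only on the label, $B$ and the inner products $\langle v_i,g_{it}\rangle$. The projections are independent of all these variables. So $\langle z,U_k\rangle$ is conditionally a centered Gaussian of variance at most $4a^2q^3n_j$.

By (2) and a Chernoff bound, $n_j\le4Sr$ except with negligible probability. Hence, for some $M=O(a\lambda^2\sqrt{Sr})$,
$$\mathbb P(|\langle z,U_k\rangle|>M)\le2n^{-20},\qquad \mathbb E\langle z,U_k\rangle^2\le M^2.$$
Using Cauchy–Schwarz on the exceptional event, then $1/L\le pa^2$, (2) and the definition of $a$,
$$\mathbb E|\langle z,W_k\rangle|\le\frac ML+\sqrt2\,Mn^{-10}\le\frac{2M}L=O\big(\lambda^2a^3\zeta^{2\tau-1}\sqrt D\big)=O\Big(\frac{\sqrt D}{\kappa\lambda}\Big). \tag{4}$$
Summing the variance bound over an orthonormal basis also gives $\mathbb E\|W_k\|\le2\sqrt{Dq^3s}$.

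*Step 3: Success forces correlation with the score.* Put
$$\beta=\frac{D-1}8,\qquad t=\langle\hat v,v_j\rangle,\qquad \Phi(t)=\frac1{1+\exp(-\beta(t-1/2))}.$$
For fixed $\hat v$, the tangent field $\Phi(t)(\hat v-tv_j)$ has spherical divergence $(1-t^2)\Phi'(t)-(D-1)t\Phi(t)$. Given the data, the law of $\hat v$ does not depend on $v$. Integration by parts in $v_j$ therefore gives
$$\sum_k\mathbb E\langle\Phi(t)\hat v,U_k\rangle=\mathbb E\big[(D-1)t\Phi(t)-(1-t^2)\Phi'(t)\big].$$
Since $0\le\Phi'\le\beta\Phi$, the integrand is at least $\beta(8t-1)\Phi(t)$. For $t\ge1/4$ this is at least $\beta\Phi(t)$, and for $t<1/4$ we have $\Phi(t)\le\exp(-\beta/4)$.

Given $v$ and $\hat h_k$, the output is independent of block $k$. By (3), we may thus replace $U_k$ with $W_k$, and
$$\sum_k\mathbb E\langle\Phi(t)\hat v,W_k\rangle\ge\beta\,\mathbb E\Phi(t)-10\beta\exp(-\beta/4). \tag{5}$$

*Step 4: Privacy bounds this correlation.* Apply Lemma 17 conditionally on $v$, with $V=\Phi(t)\hat v$. By (4) and $K\epsilon\le\kappa\sqrt D$, the left side of (5) is at most
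$$O(D/\lambda)\,\mathbb E\Phi(t)+4K\delta\sqrt{Dq^3s}\le\frac\beta2\,\mathbb E\Phi(t)+4n^{-11}\sqrt{Dq^3}.$$
Rearranging gives $\mathbb E\Phi(t)\le n^{-10}/2$ for large $n$. Finally, $\Phi(t)\ge1/2$ whenever $t\ge1/2$. ∎

**Proof of Proposition 8.** First run the aggregator on restricted teachers. They ignore the labels at $o_\pm$, so $f$ is independent of $b$, and these atoms contribute zero to $\mathbb E\,G(f)$. The noise region contributes zero, and the rest of the domain outside $\mathsf B_S$ contributes at most zero. Thus $\mathbb E\,G(f)\le\omega\,\mathbb E\langle f,w_v\rangle$.

For each $j$, choose a random tuple from the list of Lemma 11 and output its $j$-th vector with a random sign. If the list is empty, output a fixed unit vector. This is a post-processing of $f$, so Lemma 12 gives
$$\mathbb P(\langle f,w_v\rangle>n^{-2})\le L\cdot2n^4\cdot n^{-10}\le4n^{-3}.$$
Hence $\mathbb E\,G(f)\le2\omega n^{-2}$.

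Returning to the actual teachers changes the joint law by at most $n^{-19}$ in total variation. For them, $\mathbb E\,G(f)\le3\omega n^{-2}\le c_0\Delta$. Since $G(h^*)=\Gamma+c_0\Delta$, the expected excess risk averaged over $(v,b)$ is at least $\Gamma\ge ra/32$. This is the stated bound. ∎

### 4.3 PATE with Projected Averages

A majority vote can be worse than every teacher. A randomly chosen teacher, however, has exactly the teachers' average risk. Our aggregator privately finds a mixture of hypotheses whose mean is close to the teachers' mean, and samples from it.

In this subsection, functions are viewed as vectors of their values on the $m$ public points, with $\langle z,z'\rangle=m^{-1}\sum_iz_iz_i'$ and the associated norm. Fix one representative in $\mathcal H$ for each labeling of these points that $\mathcal H$ realizes.

> **Algorithm 1: PATE with projected averages**
>
> **Input:** teachers, public points, a radius parameter $r$, and $\epsilon,\delta$.
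> 1. Set $T=\lceil\log_2n\rceil+1$, $\sigma=\sqrt{8T\log(1/\delta)}/\epsilon$, $z_0=0$ and $R_1=1$.
> 2. For $t=1,\dots,T$:
>    - Let $\mathcal H_t$ be the representatives within distance $R_t$ of $z_{t-1}$, or all representatives if there are none.
>    - Project each teacher onto the ball of radius $R_t$ around $z_{t-1}$, and average the results.
>    - Add $\xi_t\sim N\big(0,m(2R_t\sigma/K)^2I_m\big)$ and project onto the convex hull of $\mathcal H_t$. Call the result $z_t$.
>    - Set $R_{t+1}=R_t/2+2\sqrt r$.
> 3. Write $z_T$ as a convex combination of $\mathcal H_T$, and output a hypothesis drawn with these weights.

**Theorem 13 (Guarantee of Algorithm 1).** *Let $n\ge2$, $\epsilon\le1$ and $0<\delta\le1/2$. Algorithm 1 is $(\epsilon,\delta)$-DP. There are choices of $K$ and $r$, depending only on $n,m,d,\epsilon,\delta,\tau,\eta$, such that for every class of VC dimension at most $d$, every $(\tau,\eta)$-Bernstein distribution and any tie-breaking rule,*
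$$\mathbb E\,\mathcal E(f)\le\begin{cases}\tilde O\big(\mathcal R_\tau+d/m\big),&\tau\ge1/2,\\ \tilde O\big(\mathcal R_\tau+(d/m)^{1/(2-\tau)}\big),&\tau<1/2.\end{cases}$$
*The hidden factors depend on $\eta$ and polylogarithmically on $n$, $m$ and $1/\delta$.*

**Remark 14 (The minimax rate).** With $m=n$ and $\delta=n^{-12}$, Theorems 4 and 13 match up to logarithmic factors. Equivalently, for $d\ge C\log^2 n$, the private sample complexity of PATE is
$$\tilde\Theta\Big(\frac{d^{3/2}}\epsilon\,\alpha^{-(2-\tau)\min\{2,\,1/\tau\}}\Big).$$
For $\tau\ge1/2$, it is optimal to stay close to $h^*$. For $\tau<1/2$, it is cheaper to reproduce the teachers' average.

**Proof of Theorem 13.** Given $z_{t-1}$, the average in round $t$ has sensitivity $2R_t\sqrt m/K$ in the usual Euclidean norm. The $T$ rounds are thus $T/(2\sigma^2)$-zCDP, which implies $(\epsilon,\delta)$-DP (Appendix C).

For utility, we redefine $\zeta$ and $r$. With a large constant $C_1$, let
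$$\zeta=C_1\Big(\frac{\eta d\log n}s\Big)^{\frac1{2-\tau}},\qquad \nu=\frac{C_1d\log(2mn)}m,\qquad r=2\eta\zeta^\tau+2\nu.$$
Apply Lemma 16 to each block, and Lemma 15 to the public points with $\psi=1$ and $\psi=w\,(2h^*-1)$. With probability $1-O(1/n)$, every teacher has excess risk at most $\zeta$, and every $h\in\mathcal H$ satisfies
$$\|h-h^*\|^2\le2\,\mathtt{Dis}(h,h^*)+2\nu,\qquad \mathtt{Dis}(h,h^*)\le2\|h-h^*\|^2+3\nu, \tag{6}$$
$$|\mathcal E(h)-\langle w,h^*-h\rangle|\le\sqrt{\nu\,\mathtt{Dis}(h,h^*)}+\nu. \tag{7}$$
In particular, each teacher is within $\sqrt r$ of $h^*$, and within $2\sqrt r$ of the teachers' mean $\bar h$.

Put $K_0=4\sigma\sqrt{2\log((m+1)^dn^2)}=\tilde O(\sqrt d/\epsilon)$, and assume $K\ge4K_0$. We show by induction that all teachers lie in the ball of round $t$. This holds for $t=1$.

If it holds in round $t$, then the average is $\bar h$, which lies in the convex hull of $\mathcal H_t$. The projection inequality, Sauer's lemma and a Gaussian union bound give, with probability at least $1-n^{-2}$,
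$$\|z_t-\bar h\|^2\le\langle\xi_t,z_t-\bar h\rangle\le\max_{h\in\mathcal H_t}\langle\xi_t,h-\bar h\rangle\le R_t^2K_0/K. \tag{8}$$
So $\|z_t-\bar h\|\le R_t/2$, and the induction continues.

At the end, $R_T\le1/n+4\sqrt r\le5\sqrt r$. Every $h\in\mathcal H_T$ is therefore within $11\sqrt r$ of $h^*$, and (6) gives $\mathcal E(h)\le\mathtt{Dis}(h,h^*)=O(r)$.

Next, average (7) over the output mixture and over the teachers. Their mean excess risks differ by at most $|\langle w,\bar h-z_T\rangle|+O(\sqrt{\nu r})$. Using $\|w\|\le1$ and (8), and absorbing the failure probability $O(1/n)$, we conclude that
$$\mathbb E\,\mathcal E(f)=O\Big(\min\Big\{r,\ \zeta+\sqrt{rK_0/K}+\sqrt{\nu r}\Big\}\Big). \tag{9}$$

Let $\Lambda=d^{3/2}/(n\epsilon)$. We may assume $\Lambda\le1$ and $m\ge d$, since otherwise the claim is trivial.

- For $\tau\ge1/2$, take $K=\lceil4K_0\rceil$. Then $r\lesssim\Lambda^{\tau/(2-\tau)}+d/m$.
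- For $\tau<1/2$, take $K=\lceil4K_0\Lambda^{-1/2}\rceil$, and let $u=\max\{\mathcal R_\tau,(d/m)^{1/(2-\tau)}\}$. Then $\zeta\lesssim u$, $\nu\lesssim u^{2-\tau}$, $r\lesssim u^\tau$ and $K_0/K\le u^{2-\tau}$. The second bound in (9) is $\tilde O(u)$.

If the prescribed $K$ exceeds $n$, then $\Lambda\gtrsim1$, and the claim holds trivially with $K=1$. ∎

## 5 Conclusion

We determined the minimax excess risk of PATE with ERM teachers under the Bernstein condition, up to logarithmic factors. The voting algorithm analyzed by Liu et al. is optimal for $\tau\ge1/2$. Below that threshold, projected averaging improves on their bound and is optimal. For every $\tau<1$, the exponent of $n$ remains strictly worse than without privacy, and in the agnostic case it drops from $1/2$ to $1/4$.

The construction uses the tendency of exact ERMs to overfit, a Bayes classifier outside the class, and a VC dimension of at least order $\log^2n$. It does not settle the rates for regularized teachers, well-specified classes or constant dimension.

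## Appendix A. Deferred Proofs

This appendix uses the parameters of Section 4.1.

### A.1 Proof of Lemma 10

(a) By (2) and a Chernoff bound, the number $n_0$ of examples in $\mathcal N$ is at least $Sr/2\ge D/2$, except with probability $\exp(-D/8)$. Condition on such an $n_0$.

Let $A_i$ be the sum of the signed labels at atom $i$, so that the maximum equals $\sum_i(A_i)_+$. With $t=n_0/D\ge1/2$, we have $\mathbb EA_i^2=t$ and $\mathbb EA_i^4\le t+3t^2\le5t^2$. Hölder's inequality gives $\mathbb E|A_i|\ge\sqrt{t/5}$. By symmetry of $A_i$, the maximum has mean at least $0.22\sqrt{n_0D}$.

Changing one of the $n_0$ examples changes the maximum by at most $2$. By McDiarmid's inequality, it is at least $0.12\sqrt{n_0D}\ge S\Delta/16$, except with probability $\exp(-D/200)$.

(b) The sum $\widehat G(\phi)$ has independent terms in $[-1,1]$, mean at most $S\Delta/32$, and variance at most $4Sr$. Since $\Delta\le r$, Bernstein's inequality bounds the probability of an upward deviation of $S\Delta/32$ by $\exp(-\Omega(S\Delta^2/r))=\exp(-\Omega(D))$. ∎

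### A.2 Proof of Proposition 7

The component $\mathsf A_S$ is $\mathbb F_2^D$, with total mass $r$ spread uniformly. Its hypotheses are the parities $h_u=\{x:u\cdot x=1\}$. Draw $v\ne0$ uniformly, and put $w=\gamma\chi_v$ on the component, where $\chi_v=2h_v-1$.

Then $G(h_v)=c_0\Delta/2$. Every other parity has gain zero and disagrees with $h_v$ on mass $r/2$. By (1), the Bernstein condition holds with $\eta=1/c_0$.

Let $Q_v$ be the law of one teacher. Invertible linear maps act transitively on ordered pairs of distinct nonzero vectors, and they preserve the marginal and the tie-breaking measure. Therefore $Q_v$ gives some mass $p_1$ to $h_v$, and a common mass $p_2\le1/(2^D-2)$ to every other nonzero parity. These masses, and the restriction of $Q_v$ to all remaining hypotheses, do not depend on $v$.

Compare with the null model in which $w=0$ on the component. There the teacher equals $h_v$ with probability at most $1/(2^D-1)$. The likelihood ratio of a block has second moment $(1+r\gamma^2)^s\le\exp(2c_0^2D)$ under the null. Cauchy–Schwarz gives $p_1\le\exp(-\Omega(D))$. Any two laws $Q_v$ are thus at negligible total variation distance.

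Let $P_v$ be the law of the student, and fix $v_0\ne0$. It follows that
$$P_v(A)\le3P_{v_0}(A)+n^{-10}\qquad\text{for every event }A. \tag{10}$$
For fixed $f$, Bessel's inequality under the uniform distribution on $\mathbb F_2^D$ gives $\mathbb E_v|\langle f,\chi_v\rangle|\le(2^D-1)^{-1/2}$. With (10), this yields
$$\mathbb E\,G(f)\le r\gamma\big(3(2^D-1)^{-1/2}+n^{-10}\big)\le c_0\Delta/4,$$
which proves the first claim.

If $K\epsilon\le1$, group privacy gives (10) for any active component, whatever the block size. Apply the same argument to $\mathsf A_1$, for which $\Delta=\omega$. ∎

### A.3 Proof of Proposition 9

Put
$$\rho=\max\{\zeta^\tau,\lambda^2\kappa^2\}\le\lambda^{-2},\qquad \mu=r/\rho\le\omega,\qquad \theta_0=\sqrt{\frac{40\lambda D}{S\mu}}.$$
The assumptions imply $\zeta<1$. By (2), $\theta_0^2=40\lambda\rho\,\zeta^{2-2\tau}\le\gamma^2$ for large $n$. We show that $\mathrm{Risk}\ge\mu/6$.

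*Step 1: Construction.* The component $\mathsf C_S$ consists of a noise region and $D$ pairs of atoms $(i,+),(i,-)$, each atom having mass $\mu/(2D)$. A *free* hypothesis is any subset of these $2D$ atoms. A *tied* hypothesis is a union of whole pairs together with any subset of the noise region. The class contains both kinds.

Draw $\theta_1,\dots,\theta_D$ independently as follows.

- With probability $\rho$, pair $i$ is *soft*. Then $\theta_i$ is uniform on $(-\theta_0,\theta_0)$ and $w(i,\pm)=\theta_i\pm2\gamma$.
- Otherwise it is *hard*. Then $\theta_i$ is uniform on $\{-\theta_0,\theta_0\}$ and $w(i,\pm)=\operatorname{sign}\theta_i$.

Call $\theta$ *typical* if the number of soft pairs lies in $[\rho D/2,2\rho D]$, so that their mass lies in $[r/2,2r]$. Since $\rho D\ge\lambda^2(K\epsilon)^2\ge\lambda^2$, atypical $\theta$ have negligible probability.

*Step 2: The Bernstein condition.* Fix a typical $\theta$. The set $h^*=\{w>0\}$ is free, and $\mathcal E(h)=\mathbb E\big[|w|\,\mathbf 1\{h\ne h^*\}\big]$.

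The disagreement on hard pairs is at most $\mathcal E(h)$. On soft pairs it is at most
$$\min\{2r,\mathcal E(h)/\gamma\}\le(2r)^{1-\tau}\gamma^{-\tau}\mathcal E(h)^\tau\le(2/c_0)\,\mathcal E(h)^\tau.$$
A hypothesis that meets the noise region is tied, so it disagrees with $h^*$ on one atom of every soft pair. Its excess risk is then at least $c_0\Delta/4$, and its disagreement on the noise region is at most $r\le(4/c_0)\mathcal E(h)^\tau$. The condition holds with $\eta=1+6/c_0$.

*Step 3: The teachers are tied.* Let $h^\circ$ be the union of the positive hard pairs. Labels on hard pairs are deterministic, so every free $h$ satisfies $\widehat G(h)\le\widehat G(h^\circ)+\widehat G(A)$, where $A$ is its set of soft atoms.

There are at most $2^{4\rho D}$ such sets $A$, and each has $G(A)\le6r\gamma\le\Delta/64$. Since $\rho\le\lambda^{-2}$, Lemma 10(b) holds for all of them with probability $1-\exp(-\Omega(D))$. By Lemma 10(a), some $h^\circ\cup Z$ then strictly beats every free hypothesis, including $\emptyset$.

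Except with negligible probability, the teacher is therefore a uniformly random tied ERM. Such an ERM includes each pair or noise atom according to the sign of its label sum, using a fair coin for a zero sum.

*Step 4: A smooth surrogate.* Consider the model with $w(i,\pm)=\theta_i$ for every $i$, and with tied ERMs as teachers. A tied ERM does not distinguish the two atoms of a pair. On soft pairs, the law of the pair index and the label is the same in both models.

On a hard pair, in either model, a Chernoff bound shows that the label sum has the sign of $\theta_i$ except with probability
$$\Big(1-\frac\mu D\big(1-\sqrt{1-\theta_0^2}\big)\Big)^s\le\exp\Big(-\frac{s\mu\theta_0^2}{2D}\Big)\le n^{-20}.$$
A union bound over pairs and teachers shows that the laws of $(\theta,f)$ in the original and surrogate models are within $n^{-10}$ in total variation.

*Step 5: Fingerprinting.* In the surrogate model, let $F_i=f(i,+)+f(i,-)-1\in[-1,1]$. Define
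$$\varphi_i(t)=\mathbb E[F_i\mid\theta_i=t],\qquad \bar\varphi=\frac1{2D}\sum_i\big(\varphi_i(\theta_0)-\varphi_i(-\theta_0)\big).$$
For a soft pair $i$, let $W_{k,i}$ be the sum of $\bar y/(1+\bar y\theta_i)$ over the examples of block $k$ in that pair. This is the block's score for $\theta_i$. For a hard pair, let $W_{k,i}=0$. Then
$$\sum_k\mathbb E\langle F,W_k\rangle=\sum_i\frac\rho{2\theta_0}\int_{-\theta_0}^{\theta_0}\varphi_i'(t)\,dt=\frac{\rho D\bar\varphi}{\theta_0}.$$

Given $\theta$, the vector $W_k$ has mean zero and $\|W_k\|_1\le2s$. The expected mass of the soft pairs is $r$. So a conditionally independent copy $F'$ of $F$ satisfies $\mathbb E\langle F',W_k\rangle^2\le sr/(1-\theta_0^2)\le4Sr$. Lemma 17, applied conditionally on $\theta$, yields
$$\bar\varphi\le\frac{\theta_0}{\rho D}\big(4K\epsilon\sqrt{Sr}+4n\delta\big)\le4\kappa\sqrt{\frac{40\lambda}\rho}+4n\delta\le\frac12.$$

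The mass of hard atoms on which $f$ differs from $h^*$ lies in $[0,\mu]$. Its expectation in the surrogate model is $\mu(1-\rho)(1-\bar\varphi)/2\ge\mu/5$. In the original model this mass is a lower bound on $\mathcal E(f)$. Returning to that model and discarding atypical $\theta$ loses at most $2\mu n^{-10}$. Some typical $\theta$ therefore has $\mathbb E\,\mathcal E(f)\ge\mu/6$. ∎

### A.4 VC Dimension and Tie-Breaking

A nonempty shattered set is contained in a hypothesis, and hence in one component. Hypotheses of other components give it only the empty trace. It therefore suffices to bound each component separately.

The classes of $\mathsf A_S$ and $\mathsf C_S$ have at most $2^{2D+1}$ members. For $\mathsf B_S$, take $d+1\le n$ points. In group $j$, the trace of $h_{j,u}$ is determined by the signs of at most $nq$ linear forms in $u$. By Sauer's lemma there are at most $(nq+1)^{2D}$ sign patterns, zeros included. The number of traces is thus at most
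$$3+L(nq+1)^{2D}2^D=\exp(O(D\lambda)).$$
All these counts are less than $2^{d+1}$ for a large absolute constant $C_0$.

Uniform tie-breaking is almost surely well defined. Almost surely, any $D$ of the sampled Gaussian vectors are linearly independent. Those orthogonal to a given unit vector $u$ can then be given arbitrary signs by a small perturbation of $u$, without changing the other signs. Every trace of a group on the sample is therefore attained on an open set of parameters, and the set of ERMs has positive measure.

## Appendix B. Tools from Statistical Learning Theory

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Let $P_m$ be the empirical measure of $m$ i.i.d. draws from $P$. For a family of sets with growth function $\Pi$, with probability at least $1-\beta$, every member $A$ satisfies
$$|P(A)-P_m(A)|\le2\sqrt{\max\{P(A),P_m(A)\}\,\frac{\log(8\Pi(2m)/\beta)}m}.$$

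**Lemma 15 (Localized uniform convergence).** *Fix $\psi(x,y)\in[-1,1]$, and let $\nu=C'd\log(2mn)/m$ for a large absolute constant $C'$. With probability at least $1-n^{-2}$, all $h\in\mathcal H$ satisfy*
$$\big|(P-P_m)[\psi\,\mathbf 1\{h\ne h^*\}]\big|\le\sqrt{\nu\,\mathtt{Dis}(h,h^*)}+\nu.$$

**Proof.** The sets $\{h\ne h^*,\ \pm\psi>t\}$, for $h\in\mathcal H$ and $t\in[0,1]$, have $\Pi(2m)\le2(2m+1)^{d+1}$. Each has probability at most $\mathtt{Dis}(h,h^*)$. Apply the inequality above, solve it for the deviation, and integrate using $\psi=\int_0^1(\mathbf 1\{\psi>t\}-\mathbf 1\{-\psi>t\})\,dt$. ∎

**Lemma 16 (Standard ERM bound).** *Under the $(\tau,\eta)$-Bernstein condition, with probability at least $1-n^{-2}$, every ERM on $s\le n$ examples has excess risk $O\big((\eta d\log n/s)^{1/(2-\tau)}\big)$.*

**Proof.** Apply Lemma 15 with $m=s$ and $\psi=\bar y\,(2h^*(x)-1)$. An ERM has nonpositive empirical excess risk, so $\mathcal E\le\sqrt{\nu\eta\,\mathcal E^\tau}+\nu$. Solve for $\mathcal E$, using $\mathcal E\le1$. ∎

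## Appendix C. Tools from Differential Privacy

Group privacy states that changing $K$ entries of the input of an $(\epsilon,\delta)$-DP map satisfies the inequality of Definition 1 with parameters $(K\epsilon,Ke^{K\epsilon}\delta)$.

A Gaussian mechanism whose standard deviation is $\sigma$ times its Euclidean sensitivity is $1/(2\sigma^2)$-zCDP. These parameters add under adaptive composition, and $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

The last lemma is the usual comparison step in a fingerprinting argument.

**Lemma 17 (Privacy limits correlation).** *Let the teachers be computed independently from independent blocks. Let $V$ be an $(\epsilon,\delta)$-DP function of them, with $\epsilon\le1$ and values in a bounded set $\mathcal V$ of vectors. Let $W$ be an integrable mean-zero vector determined by block $k$ and teacher $k$. If $V'$ is a copy of $V$ independent of $W$, then*
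$$\mathbb E\langle V,W\rangle\le2\epsilon\,\mathbb E|\langle V',W\rangle|+2\delta\,\mathbb E\sup_{z\in\mathcal V}|\langle z,W\rangle|.$$

**Proof.** Obtain $V'$ by replacing teacher $k$ with an independent copy. Condition on all blocks and teachers, and put $M=\sup_{z\in\mathcal V}|\langle z,W\rangle|$. Integrating the privacy inequality over level sets gives
$$\mathbb E\langle V,W\rangle_+\le e^\epsilon\,\mathbb E\langle V',W\rangle_++\delta M,\qquad \mathbb E\langle V,W\rangle_-\ge e^{-\epsilon}\,\mathbb E\langle V',W\rangle_--\delta M.$$
Subtract, and use $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$. After removing the conditioning, the term $\mathbb E\langle V',W\rangle$ vanishes by independence. ∎
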